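# Minimal-Order Linear Distributed Controllers for Multi-Terminal HVDC Systems under Communication Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known distributed controller achieves optimal current sharing and average voltage regulation in a resistive multi-terminal HVDC (MTDC) system with $n$ buses, using $2n$ internal variables. We determine how far this number can be reduced when all bus voltages have positive weight. We consider linear time-invariant controllers that exchange data between neighbors, compute each current from local quantities, and converge to the exact optimum from every initial state.

On a fixed communication graph the minimum is $n+\tau-1\le\lfloor 3n/2\rfloor-1$, where $\tau$ is the weakly connected domination number. The main result concerns tolerance of all link failures that leave the graph connected. When the coefficients may be redesigned after a failure, a placement of variables suffices if and only if every connected set $X$ of buses that can be matched into its complement stores at least $2|X|-1$ variables. For $n\ge4$ the minimum is then $\lceil 3n/2\rceil$ on a ring, $2n-2$ on a ladder, and $2n-1$ on every $d$-regular, $d$-edge-connected graph with $d\ge10$. We also give a controller with $2n-1$ variables that needs no redesign, with an explicit stability condition. A four-bus system illustrates the results.

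## I. Introduction

High-voltage direct current (HVDC) lines carry power over distances at which AC transmission is uneconomical. When several lines are joined into a multi-terminal (MTDC) system, the converters must share the load at low cost and keep the voltages near their nominal values. Decentralized droop control does neither exactly, which motivates communication between the buses.

Andreasson, Dimarogonas, Sandberg and Johansson [1] proposed three distributed controllers for this task. Their Controllers I and II have $n$ internal variables, but the first regulates the voltage of one dedicated bus and the second needs all-to-all communication. Controller III regulates any weighted average of the voltages, has no dedicated bus, and can be implemented on any connected communication graph. It has $2n$ variables, which [1] presents as the cost of these advantages. Whether this cost is unavoidable is not addressed there.

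Later work has treated stability and performance for particular controller structures. The scheme of [2] adds one consensus variable to each local integral controller, and balances the voltages if these variables initially sum to zero. The scheme of [3] uses two variables per unit. The scaling of droop and averaging controllers with network size is studied in [4].

The closest lower bound known to us comes from distributed optimization. Sundararajan, Van Scoy and Lessard [5, Corollary 6] show that one state per agent is insufficient if all agents run the same linear update. Their result does not cover agents with different coefficients or state dimensions. The importance of convergence from arbitrary initial states for recovery from faults is emphasized in [6].

In this paper the coefficients and the number of variables may differ from bus to bus. For the linear controllers of Section III, which include those of [1], we characterize all placements of variables that permit exact optimality. We do so for a fixed communication graph (Theorem 4), and under arbitrary link failures that leave it connected (Theorem 6). For positive voltage weights and $n\ge4$, the least total numbers of variables are as follows.

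| Communication graph | No failures | Link failures |
|---|---|---|
| Ring | $\lfloor 3n/2\rfloor-1$ | $\lceil 3n/2\rceil$ |
| Ladder | at most $3n/2-1$ | $2n-2$ |
| Complete graph | $n$ | $2n-1$ |
| $d$-regular, $d$-edge-connected, $d\ge10$ | $n+O(n\log d/d)$ | $2n-1$ |

Sparse communication alone therefore never requires $2n$ variables. Tolerance of link failures can require almost all of them, even on a ladder.

The lower bounds hold even if the controller is redesigned after each failure. Except for the ladder, the entries of the last column are attained without redesign. The controllers adapt proportional-integral consensus [7], [8], and their stability condition needs no relation between the communication graph and the transmission grid.

Section II fixes notation, and Section III states the model and the objective. Section IV derives a structure shared by all exact controllers. Section V constructs controllers of minimal order, and Section VI treats link failures. Section VII contains an example, and Section VIII concludes.

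## II. Notation

Graphs are simple and undirected, with vertex set $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Edges of the communication graph $\mathcal G_c$ are called links. We write $N[i]$ for bus $i$ together with its neighbors in $\mathcal G_c$, and $N[S]=\bigcup_{i\in S}N[i]$. A graph is $d$-edge-connected if at least $d$ edges leave every nonempty proper vertex subset.

A nonempty set $X\subset\mathcal V$ is *connected* if it induces a connected subgraph of $\mathcal G_c$. It is *matchable* if its buses can be assigned distinct neighbors outside $X$, called partners. We use Hall's theorem in the following form: if each of a set of buses can divide a unit weight among its admissible partners so that no partner receives more than one, then distinct admissible partners can be chosen.

We denote the all-ones vector by $\mathbf 1$, the unit vectors by $e_i$, and the pseudoinverse of $L$ by $L^+$. Let $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The *resistance diameter* of a connected graph with weighted Laplacian $L$ is $\max_{i,j}(e_i-e_j)^TL^+(e_i-e_j)$.

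## III. Model and Problem Setup

We use the model of [1],
$$C\dot V=-\mathcal L_RV+I^{\rm inj}+u. \tag{1}$$
Here $V$ contains the bus voltages, $C$ is the positive diagonal matrix of capacitances, and $\mathcal L_R$ is the conductance Laplacian of the connected transmission grid. The load currents $I^{\rm inj}$ are constant and unknown, and $u$ contains the controlled currents.

The goal in [1] is to minimize $\sum_if_iu_i^2$ in steady state and, subject to that, $\sum_ig_i(V_i-V_i^{\rm nom})^2$. Here $f_i>0$ and $g_i\ge0$, and we normalize $\mathbf 1^Tg=1$. Put $w_i=1/f_i$ and $W=\operatorname{diag}(w)$. By [1, Lemmas 2 and 3], a steady state is optimal if and only if
$$u\in\operatorname{span}\{w\},\qquad g^T(V-V^{\rm nom})=0. \tag{2}$$

Let $\mathcal G_c$ be connected. Bus $i$ stores $z_i\in\mathbb R^{m_i}$, where $m_i\ge0$, and runs
$$\dot z_i=\sum_{j\in N[i]}(A_{ij}z_j+B_{ij}V_j)+\xi_i,\qquad u_i=H_iz_i+D_iV_i+u_i^0. \tag{3}$$
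All coefficients are arbitrary constants. They may be chosen with full knowledge of the grid, the weights and $\mathcal G_c$.

**Objective 1.** For every $I^{\rm inj}\in\mathbb R^n$ and every initial state, the state of (1), (3) converges, and the limit satisfies (2).

We call $m=(m_1,\dots,m_n)$ an *allocation*, and write $m(X)=\sum_{i\in X}m_i$. Its *order* is $m(\mathcal V)$.

**Definition 1.** An allocation is *feasible* on $\mathcal G_c$ if some controller (3) with these dimensions meets Objective 1. It is *fault tolerant* on $\mathcal G_c$ if it is feasible on every connected spanning subgraph of $\mathcal G_c$.

**Remark 1.** Controllers I–III of [1] have the form (3). In each of them, remote data enter only through the internal variables, so the fast loop from $V_i$ to $u_i$ is local. Equation (3) retains this feature.

## IV. General Properties of Distributed MTDC Controllers

We first show that Objective 1 determines the stationary behavior of the controller. Let $A,B,H,D$ be the block matrices of (3).

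**Lemma 1.** *If (3) meets Objective 1, then*
$$\{(v,Hz+Dv):Az+Bv=0\}=\{(v,u):g^Tv=0,\ u\in\operatorname{span}\{w\}\}.$$

*Proof.* Any solution of $Az+BV+\xi=0$ is a closed-loop equilibrium for the load $I^{\rm inj}=\mathcal L_RV-u$. It therefore satisfies (2).

Conversely, let $(V,u)$ satisfy (2), and apply the load $\mathcal L_RV-u$. The closed loop has an equilibrium, whose voltages and currents $(V',u')$ satisfy (2). Thus $\mathcal L_R(V'-V)=u'-u\in\operatorname{span}\{w\}$. Premultiplying by $\mathbf 1^T$ gives $u'=u$. Then $V'-V\in\operatorname{span}\{\mathbf 1\}$, and $g^T(V'-V)=0$ gives $V'=V$.

The stationary points of (3) are hence mapped onto the affine space (2). Taking differences proves the claim. ∎

The next definition describes how voltage measurements can be gathered.

**Definition 2.** A *backbone* consists of

- a set $S$ of buses, called *leaders*, with $\operatorname{supp}g\subset N[S]$;
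- a tree with vertex set $S$, whose edges need not be links;
- for each tree edge $\{i,j\}$, a bus $a$ with $i,j\in N[a]$, called its *host*.

The backbone *fits* $m$ if every bus $a$ has $m_a\ge1$ and hosts at most $m_a-1$ edges.

**Lemma 2.** *If $m$ is feasible, then some backbone fits $m$.*

*Proof.* By Lemma 1 with $(v,u)=(0,w)$, every $H_i$ is nonzero. Hence $m_i\ge1$. At each bus we may therefore change coordinates from $(z_i,v_i)$ to $(p_i,y_i,v_i)$, where $p_i=f_i(H_iz_i+D_iv_i)$ and $y_i\in\mathbb R^{m_i-1}$.

Write $Az+Bv=0$ in these coordinates, and substitute $p=\mu\mathbf 1$. This gives scalar equations
$$\rho_\ell\mu+\beta_\ell^Ty+\eta_\ell^Tv=0. \tag{4}$$
Equation $\ell$ belongs to a bus $j(\ell)$, and it contains $y_i$ or $v_i$ only if $i\in N[j(\ell)]$. By Lemma 1, system (4) is solvable for $y$ if and only if $g^Tv=0$.

Let $\mathcal K=\{\lambda:\sum_\ell\lambda_\ell\beta_\ell=0\}$. System (4) is also solvable if and only if $\sum_\ell\lambda_\ell(\rho_\ell\mu+\eta_\ell^Tv)=0$ for all $\lambda\in\mathcal K$. Comparing the two conditions, we find a nonzero linear functional $c$ on $\mathcal K$ such that
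$$\sum_\ell\lambda_\ell\eta_\ell=c(\lambda)g.$$
Choose $\lambda\in\mathcal K$ with $c(\lambda)\ne0$ and with smallest possible support $\Lambda$. Put $S=j(\Lambda)$. The last identity shows that $\operatorname{supp}g\subset N[S]$.

Every element of $\mathcal K$ supported in $\Lambda$ is a multiple of $\lambda$. Otherwise there would be such an element $\lambda'\ne0$ with $c(\lambda')=0$, and subtracting a multiple of it from $\lambda$ would shrink the support. So the matrix with rows $\lambda_\ell\beta_\ell^T$, $\ell\in\Lambda$, has zero column sums and rank $|\Lambda|-1$.

Select $|\Lambda|-1$ independent columns. Each is a linear combination of vectors $e_\ell-e_{\ell'}$ with $\ell,\ell'$ in its support. At least one of these vectors lies outside the span of the other selected columns. Replacing the columns by such vectors, one at a time, yields $|\Lambda|-1$ independent vectors $e_\ell-e_{\ell'}$. They are the edges of a spanning tree on $\Lambda$.

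Each edge $\{\ell,\ell'\}$ comes from a different component of $y$, which occurs in both equations. If that component is stored at bus $a$, then $j(\ell),j(\ell')\in N[a]$, and we take $a$ as the host. The image of the tree under $j$ is a connected multigraph on $S$. Any spanning tree of it is a backbone that fits $m$. ∎

**Remark 2.** The two proofs use only that every load has an equilibrium and that all equilibria are optimal. Constant communication delays therefore do not affect Lemma 2.

The lemma also covers $C^1$ nonlinear controllers with the dependence pattern of (3), provided that the closed loop has an equilibrium with nonsingular Jacobian and the nearby equilibria for all nearby loads satisfy (2). By the implicit function theorem, the linearization then has the two required properties. All lower bounds below inherit these extensions.

## V. Distributed MTDC Control

### A. Multi-leader averaging controller

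Controller I of [1] has a single voltage integrator, since several such integrators would disturb the current sharing. We allow several, and add variables that reconcile them.

Fix a nonempty set $S$ and matrices $\Gamma$, $\Phi$ with the following properties.

- **(C1)** The entries of $\Gamma\in\mathbb R^{n\times n}$ are nonnegative, $\mathbf 1^T\Gamma=g^T$, and $\Gamma_{ij}=0$ unless $i\in S$ and $j\in N[i]$.
- **(C2)** The columns of $\Phi$ span $\{x:\operatorname{supp}x\subset S,\ \mathbf 1^Tx=0\}$. Each column is supported in $N[a]$ for some bus $a$, its host.

Let $\mathcal L_c$ be the Laplacian of $\mathcal G_c$ with any weights $c_{ij}>0$. Let $K^P$ be positive diagonal, and let $\gamma,\delta,\kappa>0$. The controller is
$$\begin{aligned}
u&=K^P(\hat V-V),\qquad p=W^{-1}u,\\
W\dot{\hat V}&=-\gamma\mathcal L_cp-\kappa\Gamma(V-V^{\rm nom})-\Phi y,\\
\dot y&=\delta\Phi^Tp.
\end{aligned}\tag{5}$$
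Bus $i$ stores $\hat V_i$, and each component of $y$ is stored at the host of its column. Then (5) has the form (3).

Let $\bar R$ and $\bar R_c$ be the resistance diameters of $\mathcal L_R$ and $\mathcal L_c$, and define
$$\bar w=\mathbf 1^Tw,\qquad M=W^2(K^P)^{-1},\qquad \alpha=\sqrt{\bar R_c/\gamma}+\sqrt{\operatorname{tr}C}\,/\,\bar w .$$

**Theorem 3.** *Under (C1) and (C2), controller (5) meets Objective 1 if*
$$\kappa\alpha^2\left(2\bar R\bar w+\operatorname{tr}M/\bar w\right)<1. \tag{6}$$

*Proof.* Let $(V^*,u^*)$ be the optimal steady state. Then $p^*\in\operatorname{span}\{\mathbf 1\}$, so $\mathcal L_cp^*=0$ and $\Phi^Tp^*=0$. The vector $\Gamma(V^*-V^{\rm nom})$ is supported in $S$ and sums to zero. By (C2), some $y^*$ solves $\Phi y^*=-\kappa\Gamma(V^*-V^{\rm nom})$, which gives an equilibrium. We choose $y^*$ so that $y(0)-y^*\in\operatorname{range}\Phi^T$.

Let $v,p,y$ now denote deviations from this equilibrium. They obey
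$$\begin{aligned}
C\dot v&=-\mathcal L_Rv+Wp,\\
M\dot p&=-\gamma\mathcal L_cp-\kappa\Gamma v-\Phi y-W\dot v,\\
\dot y&=\delta\Phi^Tp,
\end{aligned}\tag{7}$$
and $y$ remains in $\operatorname{range}\Phi^T$.

Put $\nu=g^Tv$ and $\sigma=\mathbf 1^T(Mp+Wv)$, so that $\dot\sigma=-\kappa\nu$. With $\theta=(\operatorname{tr}M+\bar R\bar w^2)^{-1}$, the function
$$J=\tfrac12\left(p^TMp+v^T\mathcal L_Rv+y^Ty/\delta+\theta\sigma^2\right)$$
is positive definite. Its second term is a resistive potential in the sense of [9]. Along (7),
$$\dot J=-Q^2-\kappa p^T\Gamma v-\theta\kappa\sigma\nu,\qquad Q=\left(\gamma p^T\mathcal L_cp+\dot v^TC\dot v\right)^{1/2}.$$

We bound $p$ and $\operatorname{osc}v$ in terms of $Q$. The Cauchy–Schwarz inequality gives $\operatorname{osc}p\le\sqrt{\bar R_c/\gamma}\,Q$ and $|w^Tp|=|\mathbf 1^TC\dot v|\le\|C\dot v\|_1\le\sqrt{\operatorname{tr}C}\,Q$. Since $w^Tp/\bar w$ is an average of the $p_i$,
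$$\|p\|_\infty\le\alpha Q.$$
The vector $\mathcal L_Rv=Wp-C\dot v$ thus has $\ell_1$-norm at most $2\bar w\alpha Q$, and it sums to zero. Now $v_i-v_j=\varphi^T\mathcal L_Rv$ with $\varphi=\mathcal L_R^+(e_i-e_j)$. By the maximum principle, $\operatorname{osc}\varphi=\varphi_i-\varphi_j\le\bar R$. Hence
$$\operatorname{osc}v\le\bar R\bar w\alpha Q.$$

Every $v_i$ is within $\operatorname{osc}v$ of $\nu$, and the entries of $\Gamma$ sum to one. Therefore
$$|p^T\Gamma v|\le\alpha Q\left(|\nu|+\bar R\bar w\alpha Q\right),\qquad|\sigma-\bar w\nu|\le\alpha Q/\theta,$$
and so
$$\dot J\le-(1-\kappa\alpha^2\bar R\bar w)Q^2+2\kappa\alpha Q|\nu|-\theta\kappa\bar w\nu^2.$$
The right side is negative definite in $(Q,|\nu|)$ if $(1-\kappa\alpha^2\bar R\bar w)\theta\bar w>\kappa\alpha^2$, which is (6).

Thus $\dot J=0$ forces $Q=\nu=0$, and hence $p=v=0$. On a trajectory with this property, (7) gives $\Phi y=0$, so $y=0$. LaSalle's invariance principle completes the proof. ∎

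**Remark 3.** Condition (6) holds for all sufficiently small $\kappa$, whatever the other gains are. Of the grid, it requires only upper bounds on the total capacitance and the resistance diameter.

### B. Minimal order on a fixed graph

Let $\tau$ be the least size of a set $S$ with $\operatorname{supp}g\subset N[S]$ that becomes connected when its buses at distance at most two in $\mathcal G_c$ are joined. For $g>0$ this is the weakly connected domination number, which is NP-hard to compute [10].

**Theorem 4.** *An allocation is feasible if and only if some backbone fits it. The least feasible order is $n+\tau-1$.*

*Proof.* Necessity is Lemma 2. Given a backbone, let $\Phi$ be the incidence matrix of its tree. For each $j\in\operatorname{supp}g$, choose a leader $i\in N[j]$ and put $\Gamma_{ij}=g_j$, leaving all other entries zero. Then (C1) and (C2) hold, and Theorem 3 applies for small $\kappa$. Unused variables are held constant.

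A set $S$ is the leader set of some backbone exactly when it is as in the definition of $\tau$. Its tree has $|S|-1$ edges, which gives the formula. ∎

**Corollary 5.**

1. *Order $n$ is feasible if and only if $\operatorname{supp}g\subset N[i]$ for some bus $i$.*
2. *Order $\lfloor3n/2\rfloor-1$ is always feasible. It is the minimum on a ring with $g>0$.*
3. *If $\mathcal G_c$ has minimum degree $d\ge2$, then $\tau<2n\,\frac{1+\ln(d+1)}{d+1}$.*

*Proof.* The first claim is the case $\tau=1$.

For the second, take for $S$ the smaller color class of a spanning tree. On a ring with $g>0$, consecutive leaders are at most three links apart, and two gaps of length three would disconnect them. Hence $n\le2\tau+1$.

For the third, there is a set $S$ with $N[S]=\mathcal V$ and $|S|\le n(1+\ln(d+1))/(d+1)$ [11, Theorem 1.2.2]. It becomes connected when its buses at distance at most three are joined. Take a spanning tree of the resulting graph, and add one intermediate bus for each edge of length three. ∎

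Controllers I and II of [1] are instances of the first claim, with $g=e_1$ and with a complete graph, respectively. Both therefore have minimal order.

## VI. Fault-Tolerant MTDC Control

Throughout this section we assume $g>0$.

### A. Characterization

By Theorem 4, fault tolerance requires a backbone for each failure pattern. Our main result replaces this requirement by linear inequalities.

**Theorem 6.** *Let $g>0$. An allocation $m$ is fault tolerant on $\mathcal G_c$ if and only if*
$$m(X)\ge2|X|-1\quad\text{for every connected matchable set }X. \tag{8}$$

*Proof. Necessity.* Let $X$ be connected and matchable. A spanning tree of $X$, together with the links to the partners, is a tree. Extend it to a spanning tree $T$ of $\mathcal G_c$, and let all other links fail. By Lemma 2, some backbone on $T$ fits $m$.

Deleting the links of $T$ inside $X$ splits $T$ into $|X|$ pieces. Each piece contains one bus of $X$ and its partner. A bus outside $X$ has its whole closed neighborhood in $T$ within one piece. This has two consequences.

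First, each partner has positive voltage weight and so has a leader in its closed neighborhood. Hence every piece contains a leader, and at least $|X|-1$ backbone edges join different pieces. Second, all such edges are hosted in $X$. Therefore $m(X)-|X|\ge|X|-1$.

*Sufficiency.* Singletons are matchable, so all $m_a\ge1$. By Theorem 4, it suffices to construct a fitting backbone on each spanning tree $T$. Root $T$ at a leaf $r$. Proceeding from the leaves toward the root, call a bus $a\ne r$ *needy* if it has at least $m_a$ children, of which at least $m_a-1$ are needy.

For each needy $a$, choose $m_a-1$ needy children $b$, and take another child as the partner of $a$. Recursively, let $X_a$ consist of $a$ and the sets $X_b$ of the chosen children. Then $X_a$ is connected and matchable, with all partners among the descendants of $a$. By induction,
$$m(X_a)=m_a+\sum_b(2|X_b|-1)=2|X_a|-1.$$

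Let $t_a$ be the number of needy children of a bus $a\ne r$. Suppose that $t_a\ge m_a$. Form $X$ from $a$ and the sets $X_b$ of $m_a$ needy children, and take the parent of $a$ as its partner. Then $X$ is connected and matchable with $m(X)=2|X|-2$, contrary to (8). Hence
$$t_a\le m_a-1\qquad(a\ne r).$$

Call $a\ne r$ a *relay* if it is not needy and $t_a=m_a-1$. A relay has fewer than $m_a$ children, so all of them are needy. In particular, no two relays are adjacent. Let the leaders be all buses other than $r$ that are not relays, together with $r$ if its only child is a relay. Every bus is then a leader or adjacent to one.

Consider a leader $b$ other than the one closest to the root, and let $a$ be its parent.

- If $a$ is a relay, join $b$ to the parent of $a$, with host $a$.
- If $a$ is a leader and $b$ is needy, join $b$ to $a$, with host $a$.
- If $a$ is a leader and $b$ is not needy, join $b$ to $a$, with host $b$.

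Each such $b$ is joined to a leader closer to the root, so the edges form a tree. The root hosts nothing. The first two rules assign at most $t_a$ edges to any other bus $a$. The third rule assigns one more edge only to buses that are neither needy nor relays, and these have $t_b\le m_b-2$. The backbone therefore fits $m$. ∎

### B. Controllers without redesign

Theorem 6 permits new coefficients after each failure. The following controllers do not need them.

**Theorem 7.** *On every connected $\mathcal G_c$ there is a controller of order $2n-1$ that meets Objective 1 after any link failures that leave the graph connected. On a ring with $n\ge4$ there is one of order $\lceil3n/2\rceil$. In both cases the gains are fixed, and only the ends of a failed link change what they compute or send.*

*Proof.* Choose $\kappa$ to satisfy (6) with $\bar R_c$ replaced by the sum of $1/c_{ij}$ over all links. This sum bounds the resistance diameter of every connected spanning subgraph.

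For a general graph, take $S=\mathcal V$ and $\Gamma=\operatorname{diag}(g)$. Let $\Phi$ be the Laplacian of the surviving graph without its first column. With $y_1\equiv0$, the dynamics in (5) read
$$\begin{aligned}
w_i\dot{\hat V}_i&=-\kappa g_i(V_i-V_i^{\rm nom})-\sum_jc_{ij}\big(\gamma(p_i-p_j)+y_i-y_j\big),\\
\dot y_i&=\delta\sum_jc_{ij}(p_i-p_j)\qquad(i\ne1),
\end{aligned}\tag{9}$$
where the sums run over surviving links. Any $n-1$ columns of the Laplacian of a connected graph span $\mathbf 1^\perp$, so Theorem 3 applies.

For a ring, number the buses cyclically and let $S$ consist of the odd buses. Each even bus $a$ hosts the column $e_{a-1}-e_{a+1}$. If $n$ is odd, bus $n$ hosts $e_n-e_1$. Each odd bus uses its own weighted voltage error. Each even bus divides its weighted voltage error equally among its surviving links.

The $\lceil n/2\rceil$ columns form a cycle on $S$. Each link is used by exactly one column, whose host is an end of that link. If the link fails, the host freezes the variable and uses and sends zero in its place. At most one link can fail without disconnecting the ring, so the remaining columns still satisfy (C2). Theorem 3 applies again. ∎

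**Remark 4.** Bus 1 is not a dedicated bus in (9). Suppose that any buses are removed, possibly including bus 1, and that both remaining networks are connected. The survivors still run a controller of the form (5), with renormalized weights $g$ and a correspondingly smaller $\kappa$. They meet Objective 1 if (6) holds for the remaining system.

### C. Minimal order under link failures

**Corollary 8.** *Let $g>0$ and $n\ge4$. The least fault-tolerant order is*

1. *$\lceil3n/2\rceil$ on a ring;*
2. *$2n-1$ on a complete graph;*
3. *at least $2n-r$ on a rectangular lattice with $r\ge2$ rows;*
4. *$2n-2$ on a ladder, that is, a rectangular lattice with two rows.*

*Proof.* On a ring or a complete graph, any two adjacent buses form a matchable set. By (8), they cannot both have only one variable. This gives the first two lower bounds, which Theorem 7 attains.

Each row of a lattice is connected and can be matched into an adjacent row. Summing (8) over the rows gives the third claim, and the lower bound in the fourth.

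On a ladder, give one variable to each of two opposite corners and two variables to every other bus. A set violating (8) would have to contain both corners. A connected set that does so has more than $n/2$ buses, and is not matchable. ∎

The last theorem shows that on a large class of meshed graphs, the order of Controller III can be reduced by only one.

**Theorem 9.** *Let $g>0$, and let $m$ be fault tolerant on $\mathcal G_c$. Then $m(\mathcal V)\ge2n-1$ in each of the following cases:*

1. *$\mathcal G_c$ has minimum degree at least $5$, and all $m_i\le2$;*
2. *$\mathcal G_c$ is $d$-regular and $d$-edge-connected with $d\ge10$.*

*Controller (9) attains the bound in both cases.*

*Proof.* Let $O=\{i:m_i=1\}$ and $Z=\{i:m_i\ge3\}$, so that $m(\mathcal V)\ge2n+|Z|-|O|$. By (8),

$$\text{no path that avoids }Z\text{ and joins two buses of }O\text{ is matchable.}\tag{10}$$

We use two properties of a shortest path in an induced subgraph. A bus on the path has at most two neighbors on it. Any other bus of the subgraph has at most three neighbors on it.

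*Case 1.* Here $Z=\emptyset$. Suppose that $|O|\ge2$, and take a shortest path between two buses of $O$. Each bus on it can send weight $1/3$ to three neighbors off the path, and no bus receives more than one. By Hall's theorem the path is matchable, contrary to (10). So $|O|\le1$.

*Case 2.* If $Z=\emptyset$, Case 1 applies. Otherwise we show that $|O|\le|Z|$.

For $Y\subset\mathcal V\setminus Z$, let $\zeta(Y)$ be the number of links from $Y$ to $Z$. Grow disjoint connected regions $Y_a$, $a\in O$, starting from $Y_a=\{a\}$. As long as a region with $\zeta(Y_a)<d$ has a neighbor that is neither in $Z$ nor in any region, add one such neighbor to it. If all final regions have $\zeta(Y_a)\ge d$, then regularity gives $d|O|\le d|Z|$, as required.

Suppose instead that some final region has $\zeta(Y_a)<d$. At least $d$ links leave $Y_a$, so one of them ends outside $Z$. It must end in another region $Y_b$. Thus $Y=Y_a\cup Y_b$ is connected.

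Call a bus of $Y$ *exposed* if it has at least $d-5$ neighbors in $Z$. Since $2(d-5)\ge d$, a set with $\zeta<d$ contains at most one exposed bus. This applies to $Y_a$, and to $Y_b$ without the last bus that entered it. So $Y$ contains at most three exposed buses.

Let $Y^+$ consist of $Y$ and all buses outside $Z$ with at least five neighbors in $Y$. Let $P$ be a shortest path from $a$ to $b$ within $Y^+$. Each exposed bus on $P$ has at least five neighbors in $Z$, so these buses have distinct partners in $Z$. The other buses of $P$ distribute weight as follows.

- A bus in $P\setminus Y$ has at least three neighbors in $Y\setminus P$. It sends $1/3$ to each of three.
- An unexposed bus in $P\cap Y$ has at least six neighbors outside $Z$, and hence at least four outside $Z\cup P$. It sends $1/4$ to each of four.

A receiver in $Y^+$ has at most three neighbors on $P$, so it receives at most one. A receiver outside $Y^+$ gets weight only under the second rule. It has at most four neighbors in $Y$, so it too receives at most one. Hall's theorem now gives the remaining buses of $P$ distinct partners outside $Z\cup P$. Thus $P$ is matchable, contrary to (10). ∎

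**Remark 5.** Every connected vertex-transitive graph of degree $d$ is $d$-edge-connected [12, Lemma 3.3.3]. Case 2 therefore covers all such graphs with $d\ge10$.

Regularity cannot be replaced by a minimum degree. On the complete bipartite graph $K_{d,n-d}$ with $2\le d\le n/2$, give $d$ variables to each of the $d$ hubs and one to every other bus. A connected matchable set with $h\ge1$ hubs has at most $d-h$ other buses, and (8) follows. A connected set without hubs is a singleton. Order $n+d(d-1)$ is thus fault tolerant.

## VII. Example

Consider the four-bus system of [1], with lines and links $12$, $13$, $24$ and $34$. Let all capacitances equal $C_0$ and all resistances equal $R$. Take $c_{ij}=1/R$, $K_i^P=w_i=k$ and $g_i=1/4$. Controller III uses eight variables. By Corollaries 5 and 8, the minimum is five without failures and six with failures.

For the five-variable controller, take $S=\{1,4\}$ and $\Phi=e_1-e_4$, hosted at bus 2. Let rows 1 and 4 of $\Gamma$ be $\frac18[2,1,1,0]$ and $\frac18[0,1,1,2]$. The Laplacian has the eigenvectors
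$$\mathbf 1,\qquad x_2=[1,0,0,-1]^T,\qquad x_3=[0,1,-1,0]^T,\qquad x_4=[1,-1,-1,1]^T,$$
with eigenvalues $0$, $\lambda_2=\lambda_3=2/R$ and $\lambda_4=4/R$. Moreover, $\Gamma\mathbf 1=(\mathbf 1+x_4)/4$, $\Gamma x_2=x_2/4$ and $\Gamma x_3=\Gamma x_4=0$.

System (7) is therefore block triangular in this basis. The factors of its characteristic polynomial are
$$\begin{gathered}
C_0s^2+ks+\kappa/4,\\
(C_0s+\lambda_i)(ks+\gamma\lambda_i)+k^2s\qquad(i=3,4),\\
(C_0s+\lambda_2)(ks^2+\gamma\lambda_2s+2\delta)+ks(ks+\kappa/4).
\end{gathered}$$
All coefficients are positive. In the cubic $\sum_ia_is^i$ we have $a_2>k\lambda_2$ and $a_1>2\delta C_0$, so $a_1a_2>a_0a_3$. By the Routh–Hurwitz criterion, this controller meets Objective 1 for all positive $k,\gamma,\delta,\kappa$. In particular, condition (6) is not necessary.

## VIII. Discussion and Conclusions

We have characterized the allocations of controller variables with which a linear distributed controller of the form (3) can operate a resistive MTDC system optimally. On a fixed communication graph, the order $2n$ of [1] can always be reduced to $\lfloor3n/2\rfloor-1$, and on a ring with positive voltage weights no further. If all non-disconnecting link failures must be tolerated, the requirement for positive voltage weights is exactly (8). This adds at most two variables on a ring, but raises the order to $2n-2$ on a ladder and to $2n-1$ on the graphs of Theorem 9.

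The lower bounds rely on exact optimality, on convergence from every initial state, and on the local output equation in (3). They do not cover approximate controllers, or controllers that depend on a prescribed initialization. We have also made no claim about convergence speed, or about stability under delays or persistent switching. It remains open whether the second case of Theorem 9 holds with a smaller degree threshold, and what order is needed on general graphs when only one link may fail at a time.
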